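# A short proof that Gibbs moves link liabilities matrices with connected support and no positive ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the reachability theorem for the Gibbs sampler of Gandy and Veraart, which updates a matrix of interbank liabilities along cycles. Suppose that two nonnegative matrices have the same row sums, column sums and observed entries. Suppose also that each uses only links allowed by the prior, has no ties among its positive entries, and has its rows and columns connected by its unobserved positive entries. The theorem states that finitely many moves lead from one matrix to the other. We replace the two iterative constructions of the original proof by one explicit path, built from a spanning tree and run from both ends to a generic point between the matrices. The choice of this point excludes all new ties at once, which also settles a case left untreated by the original argument. We include a short proof, without network flows, of the criterion for the existence of a matrix with the given data.

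**Key words:** Liabilities matrix, fixed margins, Gibbs sampler, cycle move, spanning tree.

## 1 Introduction

Stress tests of a banking network require the amount that each bank owes to each other bank, but the available data often consist of each bank's totals and a few individual positions. Gandy & Veraart (2017) fill this gap by sampling the matrix of liabilities from a conditional distribution. Their Gibbs sampler adds and subtracts a common amount alternately around a cycle of entries. Their main theoretical result on the sampler, Theorem 4.1, says that such moves link any two matrices which fit the data and the prior, have connected support and have no positive ties.

Writing the difference of two such matrices as a sum of cycles is easy. The difficulty is that the sampler cannot always move by the required amount. If two entries on a cycle would reach zero together, it is forced to an endpoint of the feasible range. A path must therefore stay nonnegative and also avoid these ties, including ties between zeros.

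This note makes two contributions. First, we prove the reachability theorem (Theorem 3.2 below) with a path given by a single formula. The cycles are fixed in advance, nonnegativity follows from one inequality, and ties are excluded by the choice of one real number. Beyond elementary properties of trees, we use only that a finitely generated field is countable. Second, we record a short direct proof of the other theorem of that paper, the existence criterion (Theorem 2.2 below). The two proofs are independent.

The only earlier proof of the reachability theorem known to us is the original one. It first enlarges the support of each matrix one entry at a time, choosing a new cycle and a new tie-avoiding increment at each step. It then cancels the remaining difference, repeatedly extracting a cycle from a walk with alternating signs. This second stage can create ties that block its next step, as Example 3.3 shows, so it needs a further argument. Our proof needs neither stage. We do take two ideas from it: moves can be reversed, so that one may work from both ends, and a zero entry can be completed to a cycle by a path of positive entries.

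Bases of cycles have been used for related samplers. Ansmann & Lehnertz (2011) use four-cycles in complete networks. Puolamäki et al. (2018) use the fundamental cycles of a spanning tree, the same classical decomposition that we use. Both target uniform distributions, for which ties play no role. Scott & Gandy (2021) adapt the moves of Gandy & Veraart to a sampler with approximate degree constraints, and a basis of cycles appears in their measure-theoretic analysis of irreducibility. For integer tables, Kortchemski et al. (2026) first move away from the boundary and then use a sign-compatible decomposition into cycles.

Following a line segment by a fine staircase is a standard device, as is avoiding degeneracy by general position; for the latter compare the perturbation method of Charnes (1952). What we add is the observation that one generic choice of the staircase's endpoint removes the problem of ties along its whole length and lets two staircases meet exactly.

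The existence criterion is a form of the supply–demand theorem of Gale (1957). Gandy & Veraart derive it from the max-flow min-cut theorem. We minimise a sum of squares instead. This is the load-balancing idea found in Hajek (1990), and we claim no novelty for it.

## 2 Liabilities matrices with given totals

Let $\mathcal N=\{1,\dots,n\}$ be the set of banks. The entry $L_{ij}\ge 0$ of a matrix $L$ is the amount that bank $i$ owes to bank $j$. We also write $L_e$ for the entry at position $e=(i,j)$. The vectors of row and column sums are $r(L)$ and $c(L)$.

The data are two vectors $l,a\in[0,\infty)^n$, a set $\mathcal F\subseteq\mathcal N^2$ of observed positions, and values $L^*_e\ge0$ for $e\in\mathcal F$. The sums $r(L^*)$ and $c(L^*)$ are taken over observed positions only.

**Definition 2.1** (Admissibility)**.** *A matrix $L\in[0,\infty)^{n\times n}$ is* admissible *if $r(L)=l$, $c(L)=a$ and $L_e=L^*_e$ for all $e\in\mathcal F$.*

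**Theorem 2.2** (Existence; Gandy & Veraart, 2017, Theorem 2.3)**.** *Suppose that $\tilde l=l-r(L^*)$ and $\tilde a=a-c(L^*)$ are nonnegative and have the same total $A$. An admissible matrix exists if and only if*

$$\sum_{i\in I}\tilde l_i+\sum_{j\in J}\tilde a_j\le A\qquad\text{for all } I,J\subseteq\mathcal N\text{ with } I\times J\subseteq\mathcal F. \tag{1}$$

The proof is in Appendix A.

We identify the position $(i,j)$ with the edge between row $i$ and column $j$ in the complete bipartite graph on the $n$ rows and $n$ columns. We write $G(L)$ for the subgraph with all $2n$ vertices and with edges $\{e\notin\mathcal F: L_e>0\}$.

## 3 The sampler

Under the prior the entries are independent. The entry $L_e$ is zero with probability $1-p_e$, where $p_e\in[0,1]$, and is otherwise exponential with rate $\lambda_e>0$. We call a position $e$ *free* if $e\notin\mathcal F$ and $p_e>0$.

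### 3.1 Updates along cycles

A *cycle* is a list of positions

$$\eta=((i_1,j_1),(i_1,j_2),(i_2,j_2),\dots,(i_k,j_k),(i_k,j_1)),$$

with $k\ge2$, distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$. Every simple cycle of the bipartite graph can be listed in this way, starting from any of its edges. Let $Z^\eta$ be the matrix that equals $+1$ at the odd-numbered positions of $\eta$, $-1$ at the even-numbered ones, and $0$ elsewhere. Its row and column sums vanish. For nonnegative $L$, the matrix $L+\Delta Z^\eta$ is nonnegative exactly when

$$\Delta\in[\Delta_{\rm low},\Delta_{\rm up}]=\Big[-\min_{u\text{ odd}}L_{\eta_u},\ \min_{u\text{ even}}L_{\eta_u}\Big]. \tag{2}$$

The sampler selects each cycle with positive probability. It then replaces $L$ by $L+\Delta Z^\eta$, where $\Delta$ is determined by the first of the following cases that applies (Gandy & Veraart, 2017, Section 4.1.2 and Algorithm 1).

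(a) If some position of $\eta$ is not free, or the interval (2) is a single point, then $\Delta=0$.

(b) If one of the two minima in (2) is attained more than once, then $\Delta$ is an endpoint that produces the largest number of zeros.

(c) Otherwise $\Delta$ is drawn from (2). Its density, with respect to Lebesgue measure plus unit masses at the two endpoints, is proportional to $f(L+\Delta Z^\eta)$, where

$$f(X)=\prod_{e\in\eta}\Big[(1-p_e)\,\mathbb I(X_e=0)+p_e\lambda_e\exp(-\lambda_eX_e)\,\mathbb I(X_e>0)\Big].$$

We use case (c) only. As in the original proof, every $\Delta$ in the closed interval (2) then counts as a *move*. A move has positive density unless its outcome is zero at some $e\in\eta$ with $p_e=1$.

**Lemma 3.1** (Reversible moves)**.** *Let $\eta$ be a cycle of free positions, and let $L$ and $L'=L+\Delta Z^\eta$ be nonnegative, with $\Delta\ne0$. If the entries of $L$ on $\eta$ are pairwise distinct, then there is a move from $L$ to $L'$ and a move from $L'$ to $L$.*

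*Proof.* The minima in (2) are attained only once for $L$. The same holds for $L'$, because entries of equal parity are shifted by the same amount. The interval contains $0$ and $\Delta$ for $L$, and $0$ and $-\Delta$ for $L'$. So case (c) applies in both directions. $\square$

### 3.2 Moving between two admissible matrices

**Theorem 3.2** (Reachability; Gandy & Veraart, 2017, Theorem 4.1)**.** *Suppose that both $L=L^1$ and $L=L^2$ have the following properties:*

*(i) $L$ is admissible;*

*(ii) $p_e>0$ wherever $L_e>0$;*

*(iii) $G(L)$ is connected;*

*(iv) the positive entries of $L$ are pairwise distinct.*

*Then a finite sequence of moves leads from $L^1$ to $L^2$. If, in addition, $p_e<1$ wherever $L^2_e=0$, all these moves can be taken to have positive density.*

The proof is in Appendix A. The last sentence supplements the original statement. Its assumption says that $L^2$ omits no link which the prior declares certain.

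Condition (i) includes agreement with $L^*$. The original statement leaves this standing assumption implicit, and agreement of $L^1$ and $L^2$ on $\mathcal F$ is necessary because observed entries never change. The pseudocode of Algorithm 1, unlike the accompanying text, omits the test for $\mathcal F$. For that version our proof applies without assuming agreement on $\mathcal F$, if "free" is read as "$p_e>0$".

The following example shows why condition (iv) at the two ends does not by itself dispose of ties.

**Example 3.3.** Let $n=3$, $\mathcal F=\emptyset$ and $p_e=1/2$ for all $e$, and consider

$$L^1=\begin{pmatrix}10&20&30\\40&6&50\\60&70&5\end{pmatrix},\qquad L'=\begin{pmatrix}9&21&30\\41&5&50\\60&70&5\end{pmatrix},\qquad L^2=\begin{pmatrix}8&21&31\\41&4&51\\61&71&3\end{pmatrix}.$$

The matrices $L^1$ and $L^2$ satisfy (i)–(iv) for their common row and column sums. The second stage of the original proof takes a cycle on which the remaining difference alternates in sign and cancels its smallest entry in absolute value. On the upper left $2\times2$ block this takes $L^1$ to $L'$. The lower right block is then an eligible cycle, and cancellation would lower both entries $5$ to $4$. But these entries are tied, so case (b) applies and the sampler sets both to $0$. The prescribed step is not a move.

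## 4 Conclusion

In our proof each hypothesis of the reachability theorem has one task. Equal margins make the difference a sum of cycles. Agreement with the observations and the prior makes these cycles free. Connectedness provides a positive spanning tree, so that each cycle contains at most one zero. Distinctness of the positive entries then persists along the path to a generic point.

The path uses at most $2(n-1)^2$ different cycles. It may use them many times, and its length depends on the entries of the matrices. Like the original theorem, the result concerns reachability and makes no claim about the number of moves, Harris recurrence or mixing times.

## A Proofs

*Proof of Theorem 3.2.* Let $K\subset\mathbb R$ be the field generated by the entries of $L^1$ and $L^2$. It is countable, so we can choose $t\in(0,1)\setminus K$. (For rational entries, $t=1/\sqrt2$ will do.) Put

$$D=L^2-L^1,\qquad M=L^1+tD.$$

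We join $L^1$ to $M$ by steps satisfying Lemma 3.1. Since $1-t\notin K$, the same construction joins $L^2$ to $M$, and reversing that second path completes the route from $L^1$ to $L^2$.

*The path.* By (iii), $G(L^1)$ has a spanning tree $T$. Let $e_1,\dots,e_m$ be the positions outside $T$ at which $D$ is nonzero. By (i) and (ii), these positions and those of $T$ are free. Let $\eta^h$ be the unique cycle in $T\cup\{e_h\}$, listed starting from $e_h$, and put $D^h=D_{e_h}Z^{\eta^h}$. Then

$$D=D^1+\dots+D^m.$$

Indeed, the difference of the two sides has zero row and column sums and vanishes outside $T$. If it were nonzero, its support would be a forest with a leaf. That leaf would be a row or column with exactly one nonzero entry, which is impossible.

Let $C=\sum_h|D_{e_h}|$, and take a positive integer $N$ with $C/N<(1-t)\min_{e\in T}L^1_e$. Starting from $L^1$, add $\frac tND^1,\dots,\frac tND^m$ in turn, and do this $N$ times. The path ends at $M$, and every matrix on it has the form

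$$L=L^1+\frac tN\big(qD+D^1+\dots+D^h\big),\qquad 0\le q<N,\quad 0\le h\le m, \tag{3}$$

with integers $q$ and $h$.

*The matrices (3) are nonnegative.* An entry outside $T$ lies on at most one of the cycles, so it moves monotonically from $L^1_e\ge0$ to $M_e\ge0$. For $e\in T$, writing $s=qt/N\le t$, we have

$$L_e\ \ge\ (1-s)L^1_e+sL^2_e-C/N\ \ge\ (1-t)L^1_e-C/N\ >\ 0.$$

*Their entries on each of the cycles are pairwise distinct.* This holds for $L^1$ by (iv), since each cycle has only one position outside $T$ and hence at most one zero. Every matrix (3) equals $L^1+tB$ for some $B$ with entries in $K$. A tie $L_e=L_{e'}$ therefore gives

$$L^1_e-L^1_{e'}=t\,(B_{e'}-B_e).$$

As $t\notin K$, both sides must vanish. So every tie in $L$ is already a tie in $L^1$.

Lemma 3.1 now applies to every step, which proves reachability.

For the supplement on densities, note that the outcome of every move is positive on the tree in use. At the one remaining position $e$ of its cycle we have $L^1_e\ne L^2_e$. On the way from $L^1$ to $M$, the outcome at $e$ lies strictly between these two values and is therefore positive. On the way from $M$ to $L^2$, it lies strictly between them or equals $L^2_e$. Thus it can vanish only if $L^2_e=0$, and then $p_e<1$ by assumption. $\square$

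*Proof of Theorem 2.2.* After subtracting the observed entries, we seek a nonnegative matrix $X$ that vanishes on $\mathcal F$ and satisfies $r(X)=\tilde l$ and $c(X)=\tilde a$. If such an $X$ exists and $I\times J\subseteq\mathcal F$, the rows in $I$ and the columns in $J$ share no nonzero entry. This gives (1).

Conversely, assume (1). Consider the compact set of nonnegative $X$ that vanish on $\mathcal F$ and satisfy $r(X)=\tilde l$. It is nonempty: if row $i$ lies entirely in $\mathcal F$, then (1) with $I=\{i\}$ and $J=\mathcal N$ gives $\tilde l_i=0$. Choose $X$ in this set to minimise $\sum_jx_j^2$, where $x_j=c_j(X)-\tilde a_j$. Put

$$J=\{j:x_j<0\},\qquad I=\{i:\{i\}\times J\subseteq\mathcal F\}.$$

Let $i\notin I$, and pick $j\in J$ with $(i,j)\notin\mathcal F$. If $X_{ik}>0$ for some $k\notin J$, shifting a small $\varepsilon>0$ from $(i,k)$ to $(i,j)$ changes the objective by $2\varepsilon(x_j-x_k+\varepsilon)<0$, contradicting minimality. Hence the rows outside $I$ have all their mass in the columns $J$. If $J$ were nonempty, we would obtain

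$$A-\sum_{i\in I}\tilde l_i\ \le\ \sum_{j\in J}c_j(X)\ <\ \sum_{j\in J}\tilde a_j,$$

contradicting (1). So all $x_j$ are nonnegative. They sum to zero, and therefore $c(X)=\tilde a$. $\square$
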